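\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}

\title{Online Prediction against Space-Bounded Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning with $n$ experts takes polylogarithmic space against an oblivious adversary, but about $\sqrt n$ space against an adaptive one. We show that the price of adaptivity is set by the adversary's own memory. If the adversary remembers $m$ bits about the learner, then $\tO(m/\eps+1/\eps^2)$ bits suffice for average regret $\eps$ over $T\ge n$ days, and $\Omega(\min\{m/\eps,\sqrt n\})$ bits are necessary.

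More generally, let the adversary also receive $b\ge1$ bits a day from an informant who sees the whole history and the learner's current mixed strategy. We prove that the minimax regret of a learner with $S$ bits is
\[
\widetilde\Theta\left(\min\left\{T,\ \sqrt{\frac{nT}{S}}+T\sqrt{\frac bS}+T\min\left\{\mu,\frac{\sqrt{\mu nb}}{S}\right\}\right\}\right),\qquad \mu=\min\left\{1,\frac mS\right\},
\]
for all $S$ from polylogarithmic up to a constant fraction of $n$. A single algorithm attains this bound without knowing $m$ or $b$. In particular, polylogarithmic space gives vanishing average regret against every log-space adversary, and against every opponent in an unknown matrix game of polynomial size. The algorithm reduces regret minimization to a combinatorial game, which it plays with a hierarchy of secretly sampled experts.
\end{abstract}

\section{Introduction}

In the experts problem, a learner follows one of $n$ experts on each of $T$ days and then observes the losses of all experts, which lie in $[0,1]$. Its \emph{regret} is its total loss minus that of the best expert. Multiplicative weights \cite{LW94} has regret $O(\sqrt{T\log n})$ even if the losses react to the learner. This robustness is the reason the method can be used to play games. Its drawback is that it stores a number for every expert.

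Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22} asked how much of this memory is needed. Peng and Zhang \cite{PZ23} obtained sub-linear regret in sub-linear space against an oblivious adversary. Peng and Rubinstein \cite{PR23} then reached the optimal regret $\tO(\sqrt{nT/S})$ with $S$ bits. For adaptive adversaries the results are much less encouraging. Vanishing average regret takes $\widetilde\Theta(\sqrt n)$ bits if the adversary sees the past plays, and $\Omega(n)$ bits if it also sees the current mixed strategy \cite{PR23}.

The adversary in the $\sqrt n$ lower bound has a particular advantage: it remembers more experts than the learner does. A learner may instead face an environment with a small state, another small machine, or an opponent with a limited set of moves. All of these are adaptive, so the guarantees for oblivious losses do not apply to them. This leads to the following question.
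\begin{center}
\emph{Is adaptivity itself expensive, or only an adversary that remembers more than the learner?}
\end{center}
We show that it is the latter, and we determine the resulting trade-off.

\subsection{Our results}

An \emph{$m$-bit adversary} sees each play of the learner and carries $m$ bits from one day to the next. Its program is free of charge: it may be random, depend on the day, and use unbounded computation. Thus $m=0$ gives the oblivious adversary and $m=\infty$ the usual adaptive one. The notations $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in $nT$.

\begin{theorem}[Informal, see Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:intro1}
There is a learner with $S$ bits whose regret against every $m$-bit adversary is
$\tO\big(\sqrt{nT/S}+Tm/S+T/\sqrt S\big)$ with high probability. If $S\le\sqrt n$, every learner with $S$ bits has expected regret $\Omega\big(\min\{T,\sqrt{nT/S}+Tm/S\}\big)$ against some $m$-bit adversary.
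\end{theorem}

Below $\sqrt n$, then, the side with more memory wins. A learner with at most $m$ bits has linear regret, and a learner with $m\cdot\mathrm{polylog}(nT)$ bits has regret $o(T)$ once $T\ge n$. More precisely, the space complexity of a small average regret $\eps$ is $\widetilde\Theta(m/\eps)$ whenever $\eps\ge\max\{1/m,\,m/\sqrt n\}$. The lower bound is already informative at $m=1$: one bit of adversarial memory forces regret $\Omega(T/S)$.

An opponent in a game is limited in another way. It may remember everything, but it has few moves. To cover both limitations, we let an \emph{informant} send the adversary a $b$-bit hint every day. The informant has unlimited memory and sees the learner's current mixed strategy. We call the pair an \emph{$(m,b)$-adversary}.

\begin{theorem}[Informal, see Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:intro2}
Let $m\ge0$, $b\ge1$ and $\mathrm{polylog}(nT)\le S\le 2^{-15}n$, and put $\mu=\min\{1,m/S\}$. The minimax regret of learners with $S$ bits against $(m,b)$-adversaries is $\widetilde\Theta(\min\{T,\Phi_{m,b}(T)\})$, where
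\begin{equation}\label{eq:phi}
\Phi_{m,b}(T)=\sqrt{\frac{nT}{S}}+T\sqrt{\frac bS}+T\min\left\{\mu,\frac{\sqrt{\mu nb}}{S}\right\}.
\end{equation}
\end{theorem}

Our learner is not told $m$ or $b$, and its guarantee holds on every interval of days. Here are some special cases.
\begin{itemize}
\item \emph{Matrix games ($m=0$).} In an unknown game in which the opponent has $2^b$ moves, $\tO(b/\eps^2)$ bits give average regret $\eps$ for $T\ge n$. This holds even if the opponent best-responds to the learner's mixed strategy. Consequently, $d$ players with $n$ actions and $\tO(d/\eps^2)$ bits each reach an $\eps$-coarse correlated equilibrium in $n$ rounds.
\item \emph{Games with a state.} The upper bound applies to an unknown stochastic game with $2^m$ states and $2^b$ moves for the opponent, with regret measured on the realized losses.
\item \emph{Unlimited memory ($m=\infty$).} Constant average regret takes about $\sqrt{nb}$ bits, for $b\le n$. The known thresholds $\sqrt n$ and $n$ are the two ends of this curve.
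\end{itemize}

One case is not fully resolved. For $b=0$ our bounds match when $S\le\min\{m^2,\sqrt n\}$ and when $S\le m$. In the remaining range a gap is left (Section \ref{sec:con}).

\subsection{Technical overview}

We ignore logarithmic factors in this overview.

\subsubsection{From regret to a guarding game}

Cut time into blocks of $\tau$ days, and let the learner \emph{hold} a set of experts during each block. A standard weighting scheme ensures that no held expert beats the learner by more than $\sqrt\tau$ in the block. Say that any expert who does beat it by that much \emph{escapes}. If this is done for all dyadic $\tau$, the regret to an expert is at most the sum of $\sqrt\tau$ over its escapes. So it is enough to choose the held sets so that no expert escapes often.

The limits on the adversary enter at one point. The losses in a block are determined by $m+b\tau$ bits, so the escaping set comes from a fixed family of size $e^k$ with $k\approx m+b\tau$. The learner does not know this family.

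\subsubsection{Guarding with secret samples}

We want each expert to escape about once in $w$ blocks, using space $kw$. A fresh random sample keeps every escaping set small, but it misses rare experts. Holding on to experts that have escaped is not enough either, because the adversary can see which ones are held and wait until they are dropped. Nor can we afford a union bound over everything the adversary may do in a long period.

We create a \emph{token} at each escape. The token reaches level $j$ when its expert has escaped $2^j$ times at an average rate of at least $1/w$. Every level has its own independent sample of the tokens. The sample for level $j$ is tracked in secret, and a sampled token influences the play only when it reaches level $j$. Its expert is then held for about $2^jw$ blocks.

Secrecy guarantees that the held tokens are a fair sample of the tokens at level $j$, however the adversary has shaped that population. An escaping set avoids the sample, so it can contain only few tokens of level $j$. This step needs a union bound over a \emph{single} block. A token must escape $2^j$ more times to advance, so few tokens reach level $j+1$. Thus the sample at each level keeps the secret samples of all higher levels small. At the top level, even a single expert that escapes often owns enough tokens to be sampled.

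\subsubsection{Lower bound via hidden experts}

There are $\Theta(S)$ special experts, slightly too many for the learner to store. In each epoch a random $q$ of them get an advantage $\gamma$, which is withdrawn from any expert the learner starts to use. If the learner cannot find most of them within the epoch, its average regret is $\Omega(\gamma q/S)$. The adversary can withdraw the advantage using its memory, its hints, or both, and these options give the different terms of the bound.

\subsection{Compared with Peng \& Zhang and Peng \& Rubinstein}

\paragraph{Upper bound}
Keeping a randomly sampled pool of experts on many time scales is the approach of \cite{PZ23}. The adaptive algorithm of \cite{PR23} observes sampled experts before playing them, and retains the successful ones for a long time. Our level $0$ is a version of this idea. Their regret is $\tO(\sqrt{nT/S}+T\sqrt n/S)$, which is our bound at $m=\infty$, $b\le1$, and it is trivial for $S\le\sqrt n$. The hierarchy of levels is what takes us below $\sqrt n$. We know of no earlier guarantee in that range for general losses against log-space adversaries.

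\paragraph{Lower bound}
The $\Omega(\min\{\eps^{-1}\log n,n\})$ space bound of \cite{PZ23} uses a best-responding opponent in an $n\times n$ zero-sum game. That opponent is a $(0,\lceil\log_2n\rceil)$-adversary, and Theorem \ref{thm:intro2} shows that the answer for this class is $\widetilde\Theta(\min\{\eps^{-2},n\})$ when $T\ge n$. We take from \cite{PR23} the idea of planting one special expert per group and attacking the experts that get played. Their proof uses a direct product theorem for set disjointness. Ours avoids it by activating a random subset of the special experts. The term $\sqrt{nT/S}$ is due to \cite{SWXZ22}.

\subsection{Related work}

\paragraph{Memory-efficient online learning}
Further results cover improved pools \cite{ACNS23}, deterministic and robust binary prediction with an accurate best expert \cite{WZZ23}, and sliding windows with limited feedback \cite{BGWWZ26}. Asi et al.\ \cite{AFK26} bound a different resource, the number of distinct experts ever played.

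\paragraph{Adversary models}
Ben-Eliezer, Onak and Silwal \cite{BOS25} introduced low-memory adversaries for streaming estimation. Their space bounds are exponential in the adversary's memory, and they ask whether polynomial dependence is possible. Theorem \ref{thm:intro1} answers the analogous question for the experts problem, with linear dependence. An adversary that depends on the last $d$ plays, as in work on policy regret \cite{ADT12}, has $m=d\lceil\log_2n\rceil$ in our model. We consider only ordinary regret.

\paragraph{Techniques}
We use the Prod update \cite{CMS07} with several learning rates \cite{GSE14} on dyadic intervals \cite{DGS15}. Our union bounds are $\eps$-net arguments \cite{HW87}, related to the computation paths method \cite{BJWY22}. The expiry rule for tokens resembles lossy counting \cite{MM02}. The quantity $b/\eps^2$ is also the support size of sparse near-optimal strategies in a known zero-sum game \cite{Alt94,LY94}. Lemma \ref{lem:seek} is a standard information bound in the style of \cite{Sha14,BGM16}, which we prove in the form we need.

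\subsection{Organization}
Section \ref{sec:prelim} defines the model. Section \ref{sec:block} solves the guarding game, and Section \ref{sec:full} derives the learner from it. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$ and $\lambda=\lceil20\log_2(2nT)\rceil$. \emph{With high probability} means with probability $1-O((nT)^{-10})$. This leaves room for a union bound over $O(\lambda^2nT^2)$ events of probability $e^{-\lambda}$, which covers all the union bounds below. A \emph{dyadic block} is a set $\{(u-1)\tau+1,\dots,u\tau\}\subseteq[T]$ with $\tau$ a power of two.

\subsection{Online learning with expert advice}

\begin{definition}[Learner with $S$ bits]
The learner knows $n$, $T$ and the current day. On day $t$ it has a private state $M_t\in\{0,1\}^S$, which determines a distribution $p_t$ on $[n]$. It plays $i_t\sim p_t$. It then computes $M_{t+1}$ from $M_t$, $i_t$, the loss vector $\ell_t\in[0,1]^n$ and fresh random bits. The state $M_1$ may be random.
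\end{definition}

The lower bounds allow arbitrary computation within a day. Our learner also has $O(S)$ working space and reads at most $S$ entries of each $\ell_t$.

\begin{definition}[$(m,b)$-adversary]
The adversary consists of maps $f_t,g_t$ for $t\in[T]$ and a strategy for the informant. These are unknown to the learner and may be drawn at random before day $1$, independently of the learner's coins. The adversary has a state $z_t\in\{0,1\}^m$, with $z_1=0$. On day $t$ the informant sees $p_1,\dots,p_t$ and $i_1,\dots,i_{t-1}$ and picks a hint $a_t\in\{0,1\}^b$. Then
\[
\ell_t=f_t(z_t,a_t),\qquad z_{t+1}=g_t(z_t,a_t,i_t).
\]
An $m$-bit adversary is an $(m,0)$-adversary.
\end{definition}

The regret on an interval $I\subseteq[T]$ is $\sum_{t\in I}\ell_t(i_t)-\min_i\sum_{t\in I}\ell_t(i)$. When no interval is named, $I=[T]$.

\subsection{Mathematical tools}

We use the Azuma--Hoeffding inequality and the following Chernoff bound: if $X$ is binomial and $x\ge\E X$, then $\Pr[X\ge2x]\le e^{-x/3}$. We also use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Information is measured in nats. We need the chain rule for KL divergence, Pinsker's inequality, and the bound $\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2\le\KL(P\|Q)$. Finally, $\sum_iI(X_i;Y)\le H(Y)$ when the $X_i$ are independent.

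\section{The building block}\label{sec:block}

\begin{definition}[Guarding game]
The game has at most $T$ rounds. In round $u$ a \emph{guard} holds a set $H_u\subseteq[n]$. An \emph{opponent} then picks $V_u\subseteq[n]\setminus H_u$ as a function of $H_1,\dots,H_u$. The experts in $V_u$ \emph{escape}. For $k_0\le k$, the opponent is \emph{$(k,k_0)$-limited} if each $V_u$ takes at most $e^k$ values over all choices of $H_1,\dots,H_u$, and at most $e^{k_0}$ values once $H_1,\dots,H_{u-1}$ are fixed.
\end{definition}

\begin{theorem}\label{thm:guard}
For each integer $s\in[n]$ there is a randomized guard that stores $O(\lambda^3s)$ records of $O(\lambda)$ bits. It needs to learn whether $i\in V_u$ only for experts $i$ that appear in its records at the start of round $u$. Against any $(k,k_0)$-limited opponent, with high probability, each expert escapes at most
\begin{equation}\label{eq:guard}
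\frac{5\lambda n}{s}+10U\min\left\{\frac{k+\lambda}{s},\ \frac{\lambda n(k_0+\lambda)}{s^2}\right\}
\end{equation}
times in any $U$ consecutive rounds, for every $U$.
\end{theorem}

\subsection{The guard}

\paragraph{Parameters}
Let $\pi=s/n$ and $j_{\max}=\lceil\log_2(\lambda/\pi)\rceil$, so that $j_{\max}+1\le\lambda$. A \emph{patience} is a power of two $w\le s$.

\paragraph{Tokens}
A \emph{token} is a pair $(i,u)$ with $i\in V_u$. It is \emph{born} in round $u$. Its \emph{count} $c(v)$ in round $v\ge u$ is the number of escapes of $i$ in rounds $u,\dots,v$. The following notions depend on a patience $w$, and apply to all tokens whether or not the guard stores them.
\begin{itemize}
\item The token \emph{expires} at the end of the first round $v$ with $v-u+1\ge w\,c(v)$. Equality holds at that moment, because $v-u+1-w\,c(v)$ is an integer that starts at $1-w\le0$ and grows by at most one per round.
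\item The token \emph{reaches level $j$} in round $v$ if its count first equals $2^j$ in that round and it did not expire in an earlier round. In that case $v<u+2^jw$.
\item If it reaches level $j$ in round $v$, its \emph{level-$j$ term} consists of the rounds $v+1,\dots,u+2^{j+1}w$. The term continues even if the token expires.
\end{itemize}

\paragraph{Algorithm description}
The guard runs an independent \emph{module} $(w,j)$ for each patience $w$ and each $0\le j\le j_{\max}$. Module $(w,j)$ uses patience $w$ and works as follows.
\begin{enumerate}
\item At the start of round $u$ it \emph{marks} each pair $(i,u)$ independently with probability $\pi$ and stores the marked pairs. At the end of the round it discards those with $i\notin V_u$.
\item It maintains the count of each stored token, and discards any token that expires without having reached level $j$.
\item When a stored token $(i,u)$ reaches level $j$, the module \emph{requests} $i$ in every round of the level-$j$ term. After the term it discards the token.
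\item If it would ever store more than $22\lambda s$ pairs, it shuts down permanently.
\end{enumerate}
The set $H_u$ consists of all experts requested in round $u$ together with a fresh uniformly random set of $s$ experts. There are at most $\lambda^2$ modules, so the storage bound of Theorem \ref{thm:guard} always holds.

\subsection{Analysis of the guard}

Fix a pair $(w,j^*)$ that satisfies one of the following conditions:
\[
\text{(A)}\quad j^*=j_{\max}\ \text{ and }\ w(k+\lambda)\le s;\qquad\qquad
\text{(B)}\quad j^*=0\ \text{ and }\ w(k_0+\lambda)\le s.
\]
We analyze the modified guard in which the modules $(w,0),\dots,(w,j^*)$ omit step 4. We will show that with high probability none of them exceeds its cap. On that event the modified guard and the actual guard behave identically.

Consider one of these modules, $(w,j)$, and an observer who knows all the randomness except its marks. The observer follows the game and inspects the mark of a token at the end of the round in which the token reaches level $j$, taking simultaneous tokens in a fixed order. The observer may also stop after any round and then inspect further marks. Just before each inspection, the observer decides whether to \emph{select} the token.

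\begin{lemma}[secrecy]\label{lem:secret}
The marks of the selected tokens, in order of inspection, are distributed as an initial segment (of adaptively chosen length) of a sequence of independent $\pi$-coins. In particular, the probability that more than $x$ tokens are selected and none of them is marked is at most $e^{-\pi x}$.
\end{lemma}
\begin{proof}
The requests of the module in round $v$ depend only on the marks of tokens that reached level $j$ before round $v$. By induction on $v$, the observer can compute $H_v$ and $V_v$ from the marks already inspected. So the choice of the next token, and the decision to select it, depend only on marks inspected earlier. No mark is inspected twice, and hence each is a $\pi$-coin conditionally on the past.
\end{proof}

\subsubsection{Memory bound}

We first count all the tokens at each level, marked or not.

\begin{lemma}[population]\label{lem:pop}
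With high probability, for every $j\le j^*$ and every window of $2^jw$ consecutive rounds, at most $4n$ of the tokens born in the window reach level $j$.
\end{lemma}
\begin{proof}
Given the earlier rounds, $V_u$ has at most $e^{k_0}$ possible values. The fresh sample of round $u$ misses a fixed set $V$ with probability at most $e^{-\pi|V|}$. So with high probability $|V_u|\le(k_0+\lambda)/\pi$ for all $u$. At most $w(k_0+\lambda)/\pi\le n$ tokens are then born in any $w$ rounds. This proves the claim for $j=0$, which is all that is needed under (B).

Now assume (A). Fix $j<j^*$, a round $v$, and one of the at most $e^k$ possible values $V$ of $V_v$. In module $(w,j)$, select a token $(i,u)$ as it reaches level $j$ if $i\in V$ and its level-$j$ term contains $v$. If it turns out that $V_v=V$, then no selected token is marked, because $V_v\cap H_v=\emptyset$. Lemma \ref{lem:secret} and a union bound over $V$, $v$ and $j$ show that, with high probability,
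\begin{equation}\label{eq:net}
\big|\{\text{tokens }(i,u):\ i\in V_v\text{ and the level-$j$ term of $(i,u)$ contains }v\}\big|\le\frac{k+\lambda}{\pi}
\end{equation}
for all $v$ and all $j<j^*$.

Take a window of $2^{j+1}w$ rounds and a token $(i,u)$ born in it that reaches level $j+1$. After the token reaches level $j$, expert $i$ escapes $2^j$ more times before round $u+2^{j+1}w$. So the token is counted in \eqref{eq:net} for at least $2^j$ rounds $v$, all among the first $2^{j+2}w$ rounds from the start of the window. The number of such tokens is therefore at most
\[
\frac{2^{j+2}w}{2^j}\cdot\frac{k+\lambda}{\pi}\le\frac{4s}{\pi}=4n.\qedhere
\]
\end{proof}

\begin{proposition}[memory bound]\label{prop:mem}
With high probability, no module $(w,j)$ with $j\le j^*$ ever stores more than $22\lambda s$ pairs.
\end{proposition}
\begin{proof}
Fix $j$ and a round $v$. After round $v$ the module stores the marked tokens of two kinds:
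\begin{enumerate}[(i)]
\item tokens $(i,u)$ that have reached level $j$ and satisfy $u+2^{j+1}w>v$;
\item unexpired tokens whose highest level so far is some $j'<j$.
\end{enumerate}
A token of the second kind has count below $2^{j'+1}$, so it was born in the last $2^{j'+1}w$ rounds. By Lemma \ref{lem:pop}, each level contributes at most $8n$ tokens, for a total of at most $8\lambda n$.

Let the observer select the tokens of the first kind as they reach level $j$, stop after round $v$, and then select those of the second kind. By Lemma \ref{lem:secret} and the Chernoff bound, the first $8\lambda n$ selected tokens carry at most $16\lambda s$ marks, except with probability $e^{-\lambda}$. Similarly, at most $6\lambda s$ new pairs are marked at the start of a round, except with probability $e^{-\lambda}$. A union bound over $j$ and $v$ finishes the proof.
\end{proof}

\subsubsection{Escape bound}

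\begin{proposition}[escape bound]\label{prop:esc}
With high probability, each expert escapes at most $5\lambda/\pi$ times in any $2^{j^*}w$ consecutive rounds.
\end{proposition}
\begin{proof}
Write $j=j^*$. For an expert $i$ and rounds $u_1\le u_2$, let $X(i,u_1,u_2)$ be the set of tokens $(i,u)$ with $u\ge u_1$ that reach level $j$ before round $u_2$. By Lemma \ref{lem:secret}, with high probability each such set of size more than $\lambda/\pi$ contains a token marked by module $(w,j)$.

Suppose that $i$ escapes $A\ge1$ times in a window of $2^jw$ rounds starting at $u_1$, and let $u_2$ be the last of these escapes. Then $A-1$ tokens of $i$ are born in $[u_1,u_2)$.

At most $2^j$ of them expire before round $u_2$. To see this, take the earliest-born such token and the interval of rounds from its birth to its expiry. Repeat with the earliest such token born after that interval, and so on. These intervals are disjoint, lie in the window, and contain the births of all the expiring tokens. By the equality in the expiry rule, each of them contains exactly one birth of a token of $i$ per $w$ rounds of its length.

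Among the $A-1$ tokens, all but the last $2^j-1$ have count at least $2^j$ in round $u_2-1$. Hence
\[
|X(i,u_1,u_2)|\ge(A-1)-2^j-(2^j-1)=A-2^{j+1}.
\]
The level-$j$ term of every token in this set contains $u_2$. Since $i$ escapes in round $u_2$, none of these tokens is marked. Thus $A\le2^{j+1}+\lambda/\pi\le5\lambda/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guard}]
By Propositions \ref{prop:mem} and \ref{prop:esc}, with high probability the actual guard lets each expert escape at most $(5\lambda/\pi)\big(1+U/(2^{j^*}w)\big)$ times in $U$ consecutive rounds. Apply this under (A) with the largest permitted patience. That patience is at least $s/(2(k+\lambda))$, and $2^{j_{\max}}\ge\lambda/\pi$, so we obtain the first branch of \eqref{eq:guard}. The largest patience permitted under (B) gives the second branch. If a condition permits no patience at all, the corresponding branch exceeds $U$ and holds trivially.
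\end{proof}

\section{Full algorithm and analysis}\label{sec:full}

\begin{theorem}[Main algorithmic result]\label{thm:upper}
There is a constant $C$ such that, for $C\lambda^5\le S\le n$, some learner with $S$ bits has the following property. For all $m,b\ge0$ and every $(m,b)$-adversary, with high probability, the regret on every interval $I\subseteq[T]$ is $\tO\big(\Phi_{m,b+1}(|I|)\big)$.
\end{theorem}

\subsection{Full algorithm}

\paragraph{Parameters}
Let $s=\lfloor S/(C\lambda^5)\rfloor$. A \emph{scale} is a power of two $\tau\le T$. For each scale let $h_\tau=5\lambda\sqrt\tau$, and let $\eta_\tau$ be a power of two between $1/(4\sqrt\tau)$ and $1/(2\sqrt\tau)$.

\paragraph{Algorithm description}
For each scale $\tau$ the learner runs an independent guard with parameter $s$. The rounds of this guard are the dyadic blocks of length $\tau$.
\begin{enumerate}
\item When a block of scale $\tau$ starts, give a weight $W_\tau(i)=1$ to each expert $i$ that its guard holds. All other weights at this scale are zero and are not stored.
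\item On day $t$, play from the distribution $p_t(i)\propto\sum_\tau\eta_\tau W_\tau(i)$.
\item Let $\tilde\ell_t$ be $\ell_t$ rounded up to multiples of $1/T$, and let $y_t$ be $\langle p_t,\tilde\ell_t\rangle$ rounded down to such a multiple. Put $r_t(i)=y_t-\tilde\ell_t(i)$ and update every weight by
\[
W_\tau(i)\leftarrow\big\lceil W_\tau(i)\,(1+\eta_\tau r_t(i))\big\rceil.
\]
\item Write $R_J(i)=\sum_{t\in J}r_t(i)$. When a block $J$ of scale $\tau$ ends, erase the weights of this scale. Its guard takes $V_J=\{i:R_J(i)\ge h_\tau\}$ as the escaping set.
\end{enumerate}
The sum $R_J(i)$ is accumulated only for experts in the records of the guard, which is all that the guard needs.

\subsection{Analysis of the full algorithm}

By construction,
\begin{equation}\label{eq:round}
|r_t(i)|\le1,\qquad\langle p_t,r_t\rangle\le0,\qquad\langle p_t,\ell_t\rangle-\ell_t(i)\le r_t(i)+2/T.
\end{equation}

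\subsubsection{Regret analysis}

The first two lemmas show that each guard is playing the guarding game against a limited opponent.

\begin{lemma}[held experts]\label{lem:held}
Whatever sets the guards hold, all weights are at most $e^\lambda$, and an expert held by the guard of a block $J$ does not belong to $V_J$.
\end{lemma}
\begin{proof}
Before rounding, step 3 changes the total weight by $\sum_{\tau,i}\eta_\tau W_\tau(i)r_t(i)$. This is a positive multiple of $\langle p_t,r_t\rangle$, so it is at most zero. Rounding and new weights add at most $2\lambda n$ per day. The total weight is therefore at most $2\lambda nT\le e^\lambda$.

If $i$ is held in a block $J$ of scale $\tau$, its weight at the end of $J$ satisfies $\lambda\ge\ln W_\tau(i)\ge\eta_\tau R_J(i)-\eta_\tau^2\tau$. So $R_J(i)\le4\lambda\sqrt\tau+\sqrt\tau/2<h_\tau$.
\end{proof}

\begin{lemma}[few escaping sets]\label{lem:few}
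Fix a scale $\tau$ and all randomness except that of its guard. This guard faces a $(k,k_0)$-limited opponent with $k_0=(b+\lambda)\tau$ and $k=m+k_0$.
\end{lemma}
\begin{proof}
We have fixed the adversary, the coins of the other guards, and the coins used to draw the plays. So everything up to the end of the $u$-th block $J$ is a function of $H_1,\dots,H_u$, and the adversary's state at the start of $J$ is a function of $H_1,\dots,H_{u-1}$.

That state has $2^m$ possible values. Given the state, the losses in $J$ are determined by the hints and plays in $J$, for which there are $(2^bn)^\tau$ choices. Given the losses, $V_J$ has the form $\{i:\sum_{t\in J}\tilde\ell_t(i)\le x\}$, and there are at most $n+1$ such sets. Finally, $(n+1)(2^bn)^\tau\le e^{k_0}$.
\end{proof}

\begin{lemma}[regret from escapes]\label{lem:decomp}
Let $I$ be an interval and $i$ an expert. Let $A_\tau$ be the number of dyadic blocks $J\subseteq I$ of length $\tau$ with $i\in V_J$. Then $R_I(i)\le O(\lambda\sqrt{|I|})+2\sum_\tau h_\tau A_\tau$.
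\end{lemma}
\begin{proof}
We claim that every dyadic block $J$ satisfies
\[
R_J(i)\le h_{|J|}+2\sum_{\text{dyadic }J'\subseteq J:\ i\in V_{J'}}h_{|J'|}.
\]
This is immediate if $i\notin V_J$, which is always the case when $|J|=1$. If $i\in V_J$, apply induction to the two halves of $J$. The summand $J'=J$ pays for their two leading terms. To finish, partition $I$ into dyadic blocks with at most two of each length, and add the bounds.
\end{proof}

\begin{proposition}[regret bound]\label{prop:reg}
With high probability, the regret on every interval $I$ is $\tO(\Phi_{m,b+1}(|I|))$.
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:held} and \ref{lem:few}, Theorem \ref{thm:guard} applies at every scale. Put $\bar b=b+2\lambda$ and $\bar\mu=\min\{1,m/s\}$. Then $k_0+\lambda\le\bar b\tau$ and $k+\lambda\le m+\bar b\tau$. Combining \eqref{eq:guard} with the trivial bound $A_\tau\le|I|/\tau$ gives
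\[
A_\tau\le\min\left\{\frac{|I|}{\tau},\frac{5\lambda n}{s}\right\}
+\frac{10|I|}{\tau}\min\left\{1,\frac{\bar b\tau}{s}\right\}
+\frac{10|I|}{\tau}\min\left\{\bar\mu,\frac{\lambda n\bar b\tau}{s^2}\right\}.
\]
Bound each minimum by the geometric mean of its arguments, and bound the last one also by $\bar\mu$. Since $\tau\ge1$,
\[
\sqrt\tau A_\tau\le\sqrt{\frac{5\lambda n|I|}{s}}+10|I|\sqrt{\frac{\bar b}{s}}+10|I|\min\left\{\bar\mu,\frac{\sqrt{\bar\mu\lambda n\bar b}}{s}\right\}=\tO\big(\Phi_{m,b+1}(|I|)\big).
\]
There are at most $\lambda$ scales, so Lemma \ref{lem:decomp} gives $R_I(i)\le\tO(\Phi_{m,b+1}(|I|))$ for all $i$ and $I$.

By \eqref{eq:round}, rounding costs at most $2$. Since $\ell_t$ is determined before $i_t$ is drawn, the Azuma--Hoeffding inequality gives $\sum_{t\in I}(\ell_t(i_t)-\langle p_t,\ell_t\rangle)\le O(\sqrt{\lambda|I|})$ for all $I$, with high probability. Both errors are absorbed in the bound.
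\end{proof}

\subsubsection{Memory}

There are at most $\lambda$ guards, each with $O(\lambda^3s)$ records. A record, together with its accumulator and its integer weight, takes $O(\lambda)$ bits by Lemma \ref{lem:held}. The total is $O(\lambda^5s)$, which is at most $S$ when $C$ is large enough. Together with Proposition \ref{prop:reg}, this proves Theorem \ref{thm:upper}.

\section{Lower bound against space-bounded adversaries}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le S\le2^{-15}n$ and $\mu=\min\{1,m/S\}$. Every learner with $S$ bits has expected regret
\begin{enumerate}[(i)]
\item $\Omega(\min\{T,\sqrt{nT/S}\})$ against some $(0,0)$-adversary;
\item $\Omega(T\mu\min\{1,\sqrt n/S\})$ against some $(m,0)$-adversary;
\item $\Omega(T\min\{1,\sqrt{b/S}\})$ against some $(0,b)$-adversary;
\item $\widetilde\Omega(T\min\{\mu,\sqrt{\mu nb}/S\})$ against some $(m,b)$-adversary.
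\end{enumerate}
\end{theorem}

Parts (i), (iii) and (iv) together give the lower bound of Theorem \ref{thm:intro2}. Parts (i) and (ii) give that of Theorem \ref{thm:intro1}.

We first bound the speed at which a learner can find a better expert. Fix an initial memory state, a set $\sigma\subseteq[n]$, a gap $\gamma\in(0,1/4]$ and a period of $L$ days. The \emph{transcript} is the sequence of the learner's states and plays in this period. Under the law $P_0$, each day has a fresh vector $x_t\in\{0,1\}^n$ with independent coordinates, of mean $1/2-\gamma$ on $\sigma$ and mean $1/2$ elsewhere. A fixed rule produces $\ell_t$ from $x_t$, the transcript so far and fresh randomness. For $i\notin\sigma$, the law $P_i$ uses the same rule, but $x_t(i)$ also has mean $1/2-\gamma$.

\begin{lemma}[slow search]\label{lem:seek}
For any functions $\phi_i$ from transcripts to $[0,1]$,
\[
\sum_{i\notin\sigma}\E_{P_i}\phi_i\le2\sum_{i\notin\sigma}\E_{P_0}\phi_i+12\gamma^2SL.
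\]
\end{lemma}
\begin{proof}
Fix the transcript up to $i_t$, and fix $i\notin\sigma$. Let $Q_0$ and $Q_1$ be the laws of $M_{t+1}$ given $x_t(i)=0$ and $x_t(i)=1$. They are the same under $P_0$ and $P_i$. Put $Q=(Q_0+Q_1)/2$ and $d=(Q_0-Q_1)/(Q_0+Q_1)$. The state $M_{t+1}$ has law $Q$ under $P_0$ and law $(1+2\gamma d)Q$ under $P_i$. Since $\E_Qd=0$, the KL divergence from the first to the second is
\[
-\E_Q\ln(1+2\gamma d)\le4\gamma^2\,\E_Qd^2\le8\gamma^2\,I(x_t(i);M_{t+1}).
\]
Here the information is computed under $P_0$. The last step is Pinsker's inequality, because the posterior probability of $x_t(i)=0$ is $(1+d)/2$.

The coordinates of $x_t$ are independent, so these informations sum to at most $S\ln2$. By the chain rule, the laws of the transcript satisfy $\sum_{i\notin\sigma}\KL(P_0\|P_i)\le6\gamma^2SL$. Pointwise we have $P_i\le2P_0+2(\sqrt{P_i}-\sqrt{P_0})^2$. Hence $\E_{P_i}\phi_i\le2\E_{P_0}\phi_i+2\KL(P_0\|P_i)$, and the lemma follows.
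\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Take $\sigma=\emptyset$, $L=T$, $\ell_t=x_t$ and $\gamma=\min\{1/4,\sqrt{n/(48ST)}\}$. Let $\phi_i$ be the fraction of days on which $i$ is played. Lemma \ref{lem:seek} gives $\frac1n\sum_i\E_{P_i}\phi_i\le2/n+1/4\le1/2$. So the expected regret under $P_i$, for a uniformly random $i$, is at least $\gamma T/2$.
\end{proof}

\paragraph{Hard distribution}
Let $K=32S$. The construction has a gap $\gamma$ and positive integers $q,L$ such that
\begin{equation}\label{eq:cond}
q\le K/2,\qquad\gamma\le1/4,\qquad\gamma^2SL\le2^{-10}n.
\end{equation}
Form $K$ disjoint \emph{rows} of $N=\lfloor n/K\rfloor$ experts each. In each row $j$ choose a \emph{special} expert $\theta_j$ uniformly and independently. Divide time into epochs of $L$ days, and set all losses to $1/2$ on any leftover days. For each epoch choose a fresh uniform set of $q$ rows, and call their special experts \emph{active}. Draw $x_t$ as above, with $\sigma$ the active set. The \emph{base loss} of expert $i$ is $1/4+x_t(i)/2$.

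\paragraph{Exposure}
We use one of two rules, restarted in each epoch.
\begin{itemize}
\item \emph{By plays}, with $L=4K$: expert $i$ is exposed on day $t$ if it was played on an earlier day of the epoch.
\item \emph{By weight}, with any $L$: expert $i$ is exposed on day $t$ if the sum of $p_{t'}(i)$ over the days $t'\le t$ of the epoch is at least $L/(4K)$.
\end{itemize}
Under either rule, at most $4K$ experts are exposed in an epoch. Also, conditionally on the active set, the expected number of days on which a given expert is played while unexposed is at most $L/(4K)$.

\paragraph{Masking}
Let $E_t$ be the set of active experts exposed on day $t$. A \emph{masking scheme} produces $\ell_t$ from $x_t$, the sets $E_{t'}$ for the days $t'\le t$ of the epoch, and fresh randomness. It has no other access to the special or active experts. As a function of the sets $E_{t'}$, it may declare some experts \emph{paused} on day $t$. We require two properties.
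\begin{enumerate}[(M1)]
\item Given the special experts, the active sets and the history up to $i_t$, the mean of $\ell_t(i)$ is $1/2-\gamma/2$ if $i$ is active, unexposed and unpaused. Otherwise the mean is $1/2$.
\item In each epoch, a uniformly random active expert is paused while unexposed on at most $L/4$ days in expectation.
\end{enumerate}

\begin{lemma}[few exposures]\label{lem:expose}
Under \eqref{eq:cond} and any masking scheme, a uniformly random active expert is exposed during a given epoch with probability at most $1/4$.
\end{lemma}
\begin{proof}
Generate the active rows by choosing a uniform set $G$ of $q-1$ rows and then a uniform row $j\notin G$. We bound the probability $\beta$ that $\theta_j$ is exposed. Condition on $G$ and on $\sigma=\{\theta_{j'}:j'\in G\}$.

For a memory state $M$ and an expert $i$ in a row outside $G$, let $F_M(i)$ be the probability that $i$ is exposed when the epoch starts from $M$ with active set $\sigma\cup\{i\}$. Until $i$ is exposed, this process agrees with the law $P_i$ in which masking is applied to $\sigma$ alone. Lemma \ref{lem:seek}, with $\phi_i$ the indicator that $i$ is exposed, gives
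\[
\sum_iF_M(i)\le F:=8K+12\gamma^2SL.
\]

For fixed $M$, the variable $Z_M=\sum_{j'\notin G}F_M(\theta_{j'})$ is a sum of independent terms in $[0,1]$, and its mean is at most $F/N$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{Z_M}\le e^{2F/N}$. There are $2^S$ states, so Jensen's inequality gives $\E\max_MZ_M\le S+2F/N$.

The actual starting state may depend on the special experts, but it does not depend on the choice of $j$. There are at least $K/2$ choices for $j$, and $KN\ge n/2$. Therefore
\[
\beta\le\frac2K\left(S+\frac{2F}{N}\right)\le\frac1{16}+\frac{64K}{n}+\frac{96\gamma^2SL}{n}\le\frac1{16}+\frac1{16}+\frac3{32}<\frac14.\qedhere
\]
\end{proof}

\begin{lemma}[regret from masking]\label{lem:mask}
Suppose an $(m,b)$-adversary can implement a masking scheme with parameters satisfying \eqref{eq:cond}. Then some $(m,b)$-adversary forces expected regret $\Omega(T\gamma q/S)$.
\end{lemma}
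\begin{proof}
If $T<L$, then $\gamma T\le\min\{T,\sqrt{nT/S}\}$ by \eqref{eq:cond}, and part (i) suffices. So assume $T\ge L$.

By (M1) and the exposure rule, the learner's expected loss in an epoch is at least $L/2-(\gamma/2)\,qL/(4K)$. Compare it with $\theta_j$ for a uniformly random row $j$, fixed for the whole game. This expert is active in an epoch with probability $q/K$. When it is active, Lemma \ref{lem:expose} and (M2) show that it is unexposed and unpaused on at least $L/2$ days in expectation. Its expected loss in the epoch is thus at most $L/2-(\gamma/2)\,qL/(2K)$. The difference is $\gamma qL/(8K)$ in each of the $\lfloor T/L\rfloor$ epochs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)--(iv)]
We give three masking schemes. In each, all the randomness of the construction is drawn in advance and built into $f_t$, $g_t$ and the informant's strategy. We may assume that $m\ge1$ and $b\ge1$ wherever they appear in the claimed bound.

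\medskip\noindent\textbf{(ii) Masking by memory.}
Use exposure by plays, so $L=4K$. Take $q=\min\{m,K/2\}$ and the largest $\gamma$ allowed by \eqref{eq:cond}, which is $\Omega(\min\{1,\sqrt n/S\})$. Experts in $E_t$ get loss $1/2$, and all others get the base loss. No expert is paused. The adversary stores one bit per active expert, and Lemma \ref{lem:mask} gives the claim.

\medskip\noindent\textbf{(iii) Masking by hints.}
Use exposure by weight with $L=1$ and $q=K/2$. Split the rows evenly into $b'=\min\{b,K\}$ fixed groups. Let $\rho$ be the least odd integer with $\rho\ge\lceil K/b'\rceil$.

Each day, draw an independent uniform sign $\zeta_i$ for each expert. A group $g$ contains at most $\rho$ members of $E_t$. The informant pads their signs with independent dummy signs until there are exactly $\rho$, and sends the majority $a_g\in\{-1,1\}$. An expert $i$ in group $g$ gets its base loss plus $a_g\zeta_i/8$. Experts outside the rows get the base loss, and no expert is paused.

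The added term has mean zero for $i\notin E_t$. For $i\in E_t$ it has mean $\gamma/2$, provided we choose
\[
\gamma=\frac14\cdot2^{1-\rho}\binom{\rho-1}{(\rho-1)/2}\in\left[\frac1{8\sqrt\rho},\frac14\right].
\]
So (M1) and \eqref{eq:cond} hold. Since $\rho\le3K/b'$, Lemma \ref{lem:mask} gives the claim.

\medskip\noindent\textbf{(iv) Masking by both.}
Let $\nu=\lceil\log_2K\rceil+1$ and $q=\min\{\lfloor m/(\nu+1)\rfloor,K/2\}$. If $q=0$, then $\mu=\tO(1/S)$ and part (iii) suffices. Otherwise $q/S=\widetilde\Omega(\mu)$. Split the rows evenly into $b'=\min\{b,q\}$ fixed groups. Use exposure by weight, with $L=\lceil4\nu q/b'\rceil$ and the largest $\gamma$ allowed by \eqref{eq:cond}.

The informant has one bit per day for each group. It keeps a queue of the group's exposed active experts that it has not yet reported. Whenever the queue is nonempty, it reports the first expert in it by a $\nu$-bit message, consisting of a start bit $1$ and the row number. Otherwise it sends $0$. All experts of a group are paused on the days when a message bit is sent for that group. Paused experts and members of $E_t$ get loss $1/2$, and all others get the base loss. The queues and the adversary's state are reset in each epoch.

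When a group is unpaused, all its members of $E_t$ have already been reported. So the adversary needs one bit per active expert and one partial message per group, for a total of $q+b'\nu\le m$ bits. Property (M1) is immediate. An unexposed expert is paused on at most $\nu$ days for each other active expert in its group. The expected number of those experts is at most $(q-1)(\lceil K/b'\rceil-1)/(K-1)\le q/b'$, which gives (M2).

Lemma \ref{lem:mask} now gives expected regret
\[
\widetilde\Omega\left(\frac{Tq}{S}\min\left\{1,\sqrt{\frac{nb'}{Sq}}\right\}\right).
\]
If $b'=q$, this is $\widetilde\Omega(T\mu)$. If $b'=b$, it is $\widetilde\Omega(T\min\{\mu,\sqrt{\mu nb}/S\})$.
\end{proof}

\section{Conclusion}\label{sec:con}

The space needed to learn against an adaptive adversary is determined by how much the adversary remembers and how much it is told each day. When both are polylogarithmic, polylogarithmic space gives vanishing average regret. Three questions remain open.
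\begin{enumerate}[(i)]
\item What is the exact trade-off without hints? For $b=0$ and $m^2<S\le\sqrt n$, the long-run average regret lies between $m/S$ and $1/\sqrt S$, up to logarithmic factors. There is also a gap for $S>\max\{m,\sqrt n\}$.
\item Our learner may reveal its mixed strategy, but it needs its marks to stay private. What is possible if the informant can read the whole memory state?
\item Can a hierarchy of secret samples give polynomial dependence on the adversary's memory for the streaming estimation problems of \cite{BOS25}?
\end{enumerate}

\begin{thebibliography}{BGWWZ26}

\bibitem[ACNS23]{ACNS23} A.~Aamand, J.~Y. Chen, H.~L. Nguyen, and S.~Silwal. Improved space bounds for learning with experts. arXiv:2303.01453, 2023.

\bibitem[ADT12]{ADT12} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.

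\bibitem[AFK+26]{AFK26} H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem[Alt94]{Alt94} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.

\bibitem[BGM+16]{BGM16} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem[BGWWZ26]{BGWWZ26} V.~Braverman, S.~Garg, C.~Wang, D.~P. Woodruff, and S.~Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

\bibitem[BJWY22]{BJWY22} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. \emph{Journal of the ACM}, 69(2), 2022.

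\bibitem[BOS25]{BOS25} O.~Ben-Eliezer, K.~Onak, and S.~Silwal. Robust streaming against low-memory adversaries. arXiv:2511.01769, 2025.

\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[DGS15]{DGS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[GSE14]{GSE14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[LW94]{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.

\bibitem[LY94]{LY94} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

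\bibitem[MM02]{MM02} G.~S. Manku and R.~Motwani. Approximate frequency counts over data streams. In \emph{VLDB}, 2002.

\bibitem[PR23]{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023. arXiv:2303.01673.

\bibitem[PZ23]{PZ23} B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023. arXiv:2207.07974.

\bibitem[Sha14]{Sha14} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{NIPS}, 2014.

\bibitem[SWXZ22]{SWXZ22} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. In \emph{STOC}, 2022.

\bibitem[WZZ23]{WZZ23} D.~P. Woodruff, F.~Zhang, and S.~Zhou. Streaming algorithms for learning with experts: Deterministic versus robust. arXiv:2303.01709, 2023.

\end{thebibliography}
\end{document}
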